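# On the Finite Sample Risk of the Nearest Neighbor Classifier with Boundaries, Jumps, and Tails

Claude

*Autonomous unpublished manuscript*

***Abstract*—Psaltis, Snapp, and Venkatesh expanded the $m$-sample risk $R_m$ of the nearest neighbor classifier in $\mathbb R^n$ for smooth densities whose mixture is bounded away from zero, assuming that only one class is present near the boundary of the support. That assumption is removed here for smooth and for polyhedral boundaries, and the densities are also allowed to jump. A complete expansion**

$$R_m\sim R_\infty+\sum_{k=1}^\infty c_km^{-k/n}\qquad(m\to\infty)$$

**is proved, with explicit formulas for $c_1$ and, when the densities are smooth across the support, for $c_2$. A complete expansion is also obtained for densities that vanish like powers of the distance to a smooth boundary. It contains new exponents and logarithms. For two spherical normal classes the power series is shown to break down at order $m^{-1}$ in every dimension, and the first term outside the series is determined exactly.**

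***Index Terms*—Nearest neighbor classifier, Finite sample risk, Boundary effects, Laplace's method, Mellin transform.**

## I. Introduction

The nearest neighbor classifier labels a point of $\mathbb R^n$ by copying the label of the closest of $m$ reference points. Cover and Hart [1] proved that its risk $R_m$ tends to a limit $R_\infty$ that is at most twice the Bayes risk. To use this guarantee with a finite sample, one must know the difference $R_m-R_\infty$.

Cover [2] showed that the difference is $O(m^{-2})$ for smooth problems on the line, and Fukunaga and Hummels [3] derived the order $m^{-2/n}$ heuristically. Psaltis, Snapp, and Venkatesh [4] then proved that

$$R_m\sim R_\infty+\sum_{k=2}^\infty c_km^{-k/n},\tag{1}$$

and Snapp and Venkatesh [5] extended this to several neighbors and weighted $L^p$ metrics. The theorem of [4] assumes that the class densities exist (H1), that their mixture is bounded away from zero (H2), that they are uniformly smooth (H3), and that one of them vanishes near the boundary of the support (H4). Its authors considered H4 artificial and left its removal open. They also studied four examples outside their hypotheses, including normal classes. We therefore ask: *What becomes of (1) when the classes overlap at the boundary, jump, or thin out to zero?*

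Later work gives partial answers for related statistics. Liitiäinen, Lendasse, and Corona [6] found the first boundary correction to the moments of nearest neighbor distances. Viel, Truquet, and Yamane [7] bounded the bias of matching estimators by $O(m^{-2/n})$ on supports with boundary, for $n\ge2$. Azadkia, Chen, and Han [8] gave a low-order bias expansion for a nearest neighbor correlation coefficient on $C^2$ domains. Moon, Sricharan, and Hero [9] expanded the bias of plug-in estimators on a cube, with a growing number of neighbors and a remainder no smaller than $m^{-1}$. On unbounded supports, Delattre and Fournier [10] and Berrett, Samworth, and Yuan [11] expanded the bias of entropy estimators in powers of $m^{-2/n}$, stopping short of $m^{-1}$. Liitiäinen [12] treated high moments of normal nearest neighbor distances, and Viel [13] gave rates for matching. To our knowledge, neither a complete expansion of the risk without H4 nor the first departure from (1) for normal classes has been obtained.

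Our main result, Theorem 1, gives the expansion to all orders for piecewise smooth densities with smooth or polyhedral boundaries. It contains the theorem of [4]. Theorems 2 and 3 show what replaces (1) when H2 also fails. Together they settle all four examples of [4].

Laplace's method is obstructed at a boundary because the mass of a ball is not a smooth function of its radius. We restore smoothness by moving the center of the ball along a suitable line as the radius grows.

Section II describes the classifier, Section III states the results, and Section IV proves them. Section V treats examples and extensions. The constants are evaluated in the Appendix.

*On Notation:* $B(\rho,x)$ is the closed ball of radius $\rho$ at $x$. The unit ball has volume $V_n$, with $V_0=1$. The unit sphere $S_{n-1}$ has surface measure $d\Omega$, which is counting measure if $n=1$. Surface measure on other hypersurfaces is written $dz$. We put
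$$V(t)=\operatorname{vol}\{|y|\le1:\ y_1\le t\},\qquad \sigma(t)=\int_{\Omega_1>t}d\Omega .$$
The symbol $t_+^\alpha$ means $t^\alpha$ for $t>0$ and $0$ otherwise, even when $\alpha=0$. Positive constants $c,C$ may change from line to line.

## II. Nearest Neighbor Classifier

Classes $j=1,2$ have prior probabilities $P_j>0$ and densities $f_j$. Put
$$p_j=P_jf_j,\qquad f=p_1+p_2,\qquad \eta_j=p_j/f,\qquad u=\eta_1-\eta_2,$$
with $u=0$ where $f=0$. Let $\mathscr S$ be the support of the mixture distribution.

### A. Finite Sample Risk

A test point $X$ and $m$ reference points are drawn independently, with their labels. If $X'$ is the reference point closest to $X$, the probability of error is
$$R_m=E[\eta_1(X)\eta_2(X')+\eta_2(X)\eta_1(X')].$$

### B. Infinite Sample Limit

The Cover–Hart limit is $R_\infty=2E[\eta_1(X)\eta_2(X)]$. Subtraction gives
$$R_m-R_\infty=E\big[u(X)\{\eta_2(X')-\eta_2(X)\}\big].\tag{2}$$

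## III. Convergence Rate

Fix $N\in\{1,2,\dots,\infty\}$. We classify a point $x_0\in\mathscr S$ by the form of the densities, up to null sets, in some open ball $U$ centered at $x_0$.

*Hypotheses:*

**P** (pure). One of $p_1,p_2$ vanishes in $U$.

**F** (flat). Finitely many hyperplanes through $x_0$, possibly none, cut $U$ into cells. In each cell, $p_1$ and $p_2$ coincide with functions in $C^N(\mathbb R^n)$, and $f$ is either zero or bounded away from zero.

**C** (curved). The same holds with $U$ cut into two cells by a $C^{N+3}$ hypersurface through $x_0$.

**V** (vanishing). In $U$, $p_j=d_+^{\alpha_j}\varphi_j$. Here $d$ is the signed distance to a $C^\infty$ hypersurface through $x_0$, the exponents $\alpha_j\ge0$ are real, and the $\varphi_j$ are positive $C^\infty$ functions.

We call these hyperplanes and hypersurfaces *walls*, and set $p_j=0$ on them. A cell is *occupied* if $f>0$ in it. A problem is *seamless* if every point of $\mathscr S$ is either of type P, or of type F or C with one pair of $C^N$ functions serving for all the occupied cells in $U$.

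*Example:* Restrict two positive smooth densities to a bounded smooth domain, or to a finite union of $n$-dimensional polytopes, and normalize them. This problem is seamless, and it violates H4 at every boundary point. ■

*Remarks:* The problems of [4] are seamless. Near a boundary point, H2, H4, and the continuity in H3 force the same class to vanish throughout, so the point is pure. In the interior, H3 makes the directional difference quotients of orders $k\le N$ converge uniformly to continuous functions. Powers of directional derivatives span all derivatives of order $k$, so interior points are of type F with no walls.

**Theorem 1:** *Let $\mathscr S$ be compact, with every point of type P, F, or C. If $N<\infty$, there are unique constants $c_k$ such that*
$$R_m=R_\infty+\sum_{k=1}^Nc_km^{-k/n}+o(m^{-N/n}).\tag{3}$$
*If $N=\infty$, the expansion holds to every order. Moreover,*
$$c_1=\frac{\Gamma(1+1/n)}{2n}\int_{\mathscr D}f_+f_-(u_+-u_-)\big[u_+\Lambda(f_+,f_-)-u_-\Lambda(f_-,f_+)\big]\,dz,\tag{4}$$
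*where $\mathscr D$ is the part of the walls across which $u$ jumps between occupied cells, the subscripts denote one-sided limits, and*
$$\Lambda(p,q)=\int_0^1\frac{\sigma(t)\,dt}{[pV(t)+qV(-t)]^{1+1/n}}.$$

**Corollary 1:** *If the problem is also seamless, then $c_1=0$. For $N\ge2$,*
$$c_2=\frac{\Gamma(1+2/n)}{4V_n^{2/n}}\left[(4^{1/n}-1)\int_{\partial\mathscr S}f^{1-2/n}u\,\partial_\nu u\,dz-\frac1n\int_{\mathscr S}f^{-2/n}u\,(f\nabla^2u+2\nabla f\cdot\nabla u)\,dx\right].\tag{5}$$
*Here $\nu$ is the outward normal, and both integrands are read as zero at pure points.*

The volume term in (5) is the coefficient of [3], [4]. The surface term is the counterpart for the risk of the low-order boundary analyses in [6], [8].

At a point of type V write $\alpha=\min_j\alpha_j$ and $\beta=\max_j\alpha_j$. On a compact support only finitely many such pairs occur. As $(\alpha,\beta)$ ranges over them, define
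$$\mathcal E=\left\{\frac{1+\beta+i+j(\beta-\alpha)}{n+\alpha}+l:\ i,j,l=0,1,\dots\right\},\qquad \mathcal L=\left\{\frac kn:\ k=1,2,\dots\right\}.$$

**Theorem 2:** *Let $N=\infty$, and let $\mathscr S$ be compact with every point of type P, F, C, or V. Then there is a complete asymptotic expansion*
$$R_m\sim R_\infty+\sum_{a\in\mathcal L\cup\mathcal E}c(a)\,m^{-a}+\sum_{a\in\mathcal L\cap\mathcal E}c'(a)\,m^{-a}\log m .$$

Section V shows that the leading correction can have an exponent outside $\mathcal L$, and that it can contain a logarithm.

**Theorem 3:** *Let $f_1,f_2$ be normal with identity covariance and means $\pm(\mu,0,\dots,0)$, where $\mu>0$. If $n\ge2$, there are constants $c_{2k}$ such that*
$$R_m=R_\infty+\sum_{1\le k<n/2}c_{2k}m^{-2k/n}+(C_n+o(1))\frac{(2\log m)^{2\lfloor n/2\rfloor-3/2}}{\mu m}.\tag{6}$$
*The constant $C_n$ depends only on $n$, is nonzero, and has sign $(-1)^{\lfloor(n-1)/2\rfloor}$. In particular, $C_2=1/(2\pi)$. If $n=1$, then*
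$$R_m-R_\infty\sim\frac{\pi^2\mu}{4}\left(\frac{P_1}{P_2}+\frac{P_2}{P_1}\right)\frac{\exp\big(-2\mu^2-2\mu\sqrt{2\log m}\big)}{m\sqrt{2\log m}}.\tag{7}$$

Thus normal classes do not satisfy (1) in any dimension.

## IV. Asymptotic Analysis

We write (2) as an integral over the center and radius of the nearest neighbor ball, and then localize it. Near flat and curved walls, a change of variables produces ordinary Laplace integrals. Points of type V involve two length scales, which a Mellin transform separates. Normal classes are treated last.

### A. Technical Lemmas

A measurable function of $\rho\in(0,\delta]$ and of further parameters is called *regular* if it extends to a $C^N$ function of $\rho\in[0,\delta]$ whose derivatives of each finite order $0\le k\le N$ are bounded uniformly in the parameters.

**Lemma 1:** *Let $\xi$ range over a finite measure space. Let $g(\rho,\xi)$ and $b(\rho,\xi)$ be regular, with $b\ge b_0>0$ and $\rho^nb\le1$. Then there is $F\in C^N[0,1]$ such that*
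$$m\int\!\!\int_0^\delta\rho^{n-1}g\,(1-\rho^nb)^{m-1}\,d\rho\,d\xi=F(m^{-1/n})+O(e^{-cm}).$$

*Proof:* Multiply $g$ by a smooth cutoff in $\rho$ that equals one near zero and is supported where $\rho^n\sup b<1/2$ and $\rho<\delta$. This changes the integral by $O(e^{-cm})$. On the support of the cutoff, the functions
$$\tilde g=\frac{g}{1-\rho^nb},\qquad\tilde b=-\rho^{-n}\log(1-\rho^nb)\ge b_0$$
are regular. With $\epsilon=m^{-1/n}$ and $\rho=\epsilon r$, the expression becomes
$$F(\epsilon)=\int\!\!\int_0^\infty r^{n-1}\tilde g(\epsilon r,\xi)\,e^{-r^n\tilde b(\epsilon r,\xi)}\,dr\,d\xi .$$
Each $\epsilon$-derivative of the integrand up to order $N$ is bounded by a polynomial in $r$ times $e^{-b_0r^n}$. Dominated convergence completes the proof. ■

The next lemma handles a sphere that meets a curved wall, including the case of tangency.

**Lemma 2:** *Let $\Sigma$ be a $C^{N+3}$ hypersurface through $x_0$, with signed distance $d$ and unit normal $e(z)=\nabla d(z)$. Let $\varphi\in C^N$. Suppose that $\alpha=0$, or that $\alpha>0$ and $N=\infty$. For small $\delta$, the function*
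$$\rho^{-\alpha}\int_{S_{n-1}}(d_+^\alpha\varphi)\big(z+t\rho e(z)+r\rho\Omega\big)\,d\Omega$$
*is regular, with parameters $z\in\Sigma$ near $x_0$, $|t|\le2$, and $0<r\le1$.*

*Proof:* For $n=1$ the function is $\sum_\pm(t\pm r)_+^\alpha\varphi(z+\rho(t\pm r)e)$, which is regular.

For $n\ge2$, take Cartesian coordinates with origin $z$ and last axis $e(z)$. Then $\Sigma$ is a graph $y_n=\phi(y')$ with $\phi(0)=0$ and $\nabla\phi(0)=0$. For $\vartheta\in S_{n-2}$, Taylor's formula gives $\phi(h\vartheta)=h^2q(h)$, with $q$ bounded in $C^{N+1}$ uniformly in $z$ and $\vartheta$. Parametrize the sphere by
$$\Omega=(\vartheta\operatorname{sech}s,\tanh s),\qquad d\Omega=\operatorname{sech}^{n-1}s\,ds\,d\vartheta,\qquad s\in\mathbb R .$$
With $\varrho=r\rho$ and $q=q(\varrho\operatorname{sech}s)$, put
$$\tilde s=s+\frac12\log\frac{1-\varrho q\,(1-\tanh s)}{1+\varrho q\,(1+\tanh s)}.$$
Then $\tanh\tilde s=\tanh s-\varrho q\operatorname{sech}^2s$. Hence, at $y=t\rho e+\varrho\Omega$,
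$$y_n-\phi(y')=\rho\,(t+r\tanh\tilde s).\tag{8}$$

The difference $\tilde s-s$ vanishes at $\varrho=0$ and has bounded derivatives in $(\varrho,s)$ through order $N+1$. For small $\delta$ we therefore have $\partial\tilde s/\partial s\ge1/2$. So $s\mapsto\tilde s$ is a diffeomorphism of $\mathbb R$, and $s-\tilde s$ has bounded derivatives in $(\varrho,\tilde s)$ through order $N+1$. With $\tilde s$ held fixed, $\Omega$ is thus regular, and $d\Omega$ is a regular multiple of the finite measure $\operatorname{sech}^{n-1}\tilde s\,d\tilde s\,d\vartheta$.

Finally, $d(y)/(y_n-\phi(y'))$ is positive. When $N=\infty$ it is smooth and bounded away from zero, uniformly in $z$. By (8), $\rho^{-\alpha}d_+^\alpha\varphi$ is a regular function times $(t+r\tanh\tilde s)_+^\alpha$. This last factor is bounded and does not depend on $\rho$. ■

The third lemma is a form of the standard Mellin transform method [14]. Put
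$$K_m(\zeta)=m\int_0^1s^\zeta(1-s)^{m-1}ds=\frac{\Gamma(1+\zeta)\Gamma(m+1)}{\Gamma(m+1+\zeta)}=\prod_{i=1}^m\frac{i}{i+\zeta}.$$

**Lemma 3:** *Let $0<\psi\le1$ on a measure space, and let $Z(\zeta)=\int g\psi^{-\zeta-1}$ converge absolutely for $\operatorname{Re}\zeta<0$. Suppose that $Z$ extends meromorphically to $\mathbb C$, has only real poles, and grows at most polynomially as $|\operatorname{Im}\zeta|\to\infty$ in each vertical strip. If $M>0$ is not a pole, then*
$$m\int g\,(1-\psi)^{m-1}=-\sum_{0\le a<M}\operatorname*{Res}_{\zeta=a}K_m(\zeta)Z(\zeta)+O(m^{-M}).$$

*Proof:* For $m\ge2$, Mellin inversion and Fubini's theorem express the left side as $(2\pi i)^{-1}\int K_mZ\,d\zeta$ along $\operatorname{Re}\zeta=-1/2$. Since $K_m(\zeta)=O(|\zeta|^{-m})$, for large $m$ we may move the line to $\operatorname{Re}\zeta=M$. On that line, for every fixed $l\le m$,
$$|K_m(\zeta)|\le K_m(M)\prod_{i=1}^l\frac{i+M}{|i+\zeta|}\le C m^{-M}(1+|\zeta|)^{-l}.$$
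A sufficiently large $l$ gives the remainder bound. ■

By Stirling's series, $m^\zeta K_m(\zeta)$ has an expansion in powers of $1/m$ with leading term $\Gamma(1+\zeta)$, locally uniformly in $\operatorname{Re}\zeta>-1$. A simple pole at $a$ therefore contributes terms $m^{-a-l}$, $l=0,1,\dots$. A double pole also contributes terms $m^{-a-l}\log m$.

### B. Integral Representation of the Risk

Define
$$A_j(\rho,x)=\int_{S_{n-1}}p_j(x+\rho\Omega)\,d\Omega,\qquad b_j(\rho,x)=\int_0^1r^{n-1}A_j(r\rho,x)\,dr .$$
Put $b=b_1+b_2$, $\psi_j=\rho^nb_j$, and $\psi=\rho^nb$, so that $\psi$ is the mass of $B(\rho,x)$. As in [4], the density of $X'$ given $X=x$ is $mf(x')[1-\psi(|x'-x|,x)]^{m-1}$. Thus (2) becomes
$$R_m-R_\infty=m\int_{\mathscr S}\int_0^\infty\rho^{n-1}G(\rho,x)\,(1-\psi)^{m-1}\,d\rho\,dx,$$
where
$$G=u(x)\big[p_1(x)A_2-p_2(x)A_1\big]=\frac{f(x)u(x)}2\int_{S_{n-1}}f(x+\rho\Omega)\,[u(x)-u(x+\rho\Omega)]\,d\Omega .\tag{9}$$

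Suppose that $\mathscr S$ is compact. For every $\delta>0$, the function $\psi(\delta,\cdot)$ is continuous and positive on $\mathscr S$. Hence $P(|X'-X|>\delta)=O(e^{-cm})$.

For each $x_0\in\mathscr S$, choose $\delta=\delta(x_0)$ so small that the constructions below stay in a compact subset of $U$. Cover $\mathscr S$ by finitely many of the open balls of radius $\delta(x_0)$ at $x_0$, and take a subordinate smooth partition of unity. Up to $O(e^{-cm})$, the difference $R_m-R_\infty$ is a finite sum of integrals
$$I_m=m\int\!\!\int_0^\delta\chi(x)\,\rho^{n-1}G\,(1-\psi)^{m-1}\,d\rho\,dx,\tag{10}$$
with $\chi$ smooth and supported in $B(\delta,x_0)$. If $x_0$ is pure, then $G=0$ in (10). In the other cases we need only integrate over those $x$ with $f(x)>0$.

### C. Laplace's Method

*Flat Walls:* Take $x_0=0$, and write the walls as $\ell_i(x)=0$, with linear forms $\ell_i$ of norm one. The hyperplanes $\ell_i(x)=\pm\rho$ cut the half-space $\{(x,\rho):\rho\ge0\}$ into finitely many polyhedral cones. Subdivide these into simplicial cones with disjoint interiors.

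The generators of one such cone can be normalized as
$$(y_0,1),\dots,(y_q,1),\quad(y_{q+1},0),\dots,(y_n,0).$$
Its interior is then parametrized by
$$x=\rho y+y',\qquad dx\,d\rho=c\,\rho^q\,dy\,dy'\,d\rho,$$
where $y$ lies in the open simplex with vertices $y_0,\dots,y_q$, and $y'$ lies in the open cone generated by $y_{q+1},\dots,y_n$. The factor $\chi$ lets us restrict to $|y'|\le(1+\max|y_i|)\delta$. Thus $\xi=(y,y')$ ranges over a set of finite measure that does not depend on $\rho$.

For each $i$, one of the inequalities $\ell_i(x)>\rho$, $\ell_i(x)<-\rho$, or $|\ell_i(x)|<\rho$ holds throughout the interior of the cone. In the last case, letting $\rho\to0$ shows that $\ell_i(y')=0$. In all three cases, for fixed $\xi$ and $|w|\le1$, the sign of $\ell_i(x+\rho w)$ does not depend on $\rho>0$.

Consequently the point $x+\rho w=y'+\rho(y+w)$ never changes cell as $\rho$ varies. It follows that $\chi(x)$, $p_j(x)$, $u(x)$, $A_j$, and $b_j$ are all regular.

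The cell containing $x$ is the intersection of $U$ with an open convex cone $\mathscr C$. Since $\mathscr C\cap B(\rho,x)$ contains $x+(\mathscr C\cap B(\rho,0))$, we have $b\ge b_0>0$. Lemma 1 therefore applies on each simplicial cone.

*Curved Walls:* Use normal coordinates $x=z+he(z)$, in which $dx$ is $dh\,dz$ times a polynomial in $h$ with bounded coefficients. Split the range of integration into the four parts
$$h=\pm t\rho\quad(0<t<1),\qquad h=\pm(\rho+h')\quad(0<h'<\delta).$$
Take $\xi=(z,t)$ or $\xi=(z,h')$, with $|z-x_0|\le2\delta$. In each part the Jacobian, $\chi(x)$, $p_j(x)$, and $u(x)$ are regular.

In the last two parts the ball $B(\rho,x)$ lies in one cell, so $A_j$ and $b_j$ are regular. In the first two they are regular by Lemma 2, applied with $\alpha=0$ to each side of the wall. Also, $B(\rho,x)$ contains a ball of radius $\rho/2$ lying in the cell of $x$, so $b\ge b_0>0$. Lemma 1 applies again.

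Summing over the partition of unity gives
$$R_m-R_\infty=F(m^{-1/n})+O(e^{-cm}),\qquad F\in C^N[0,1].$$
Taylor's theorem yields the expansion, with $c_k=F^{(k)}(0)/k!$. The Appendix shows that $c_0=0$ and establishes (4) and (5). This proves Theorem 1 and Corollary 1. ■

### D. Vanishing Densities

For Theorem 2 it remains to expand (10) at a point of type V. Label the classes so that $\alpha_1=\alpha$ and $\alpha_2=\beta$, and put $\gamma=\beta-\alpha$. At $x=z+he(z)$, $h>0$, we have
$$u=\frac{\varphi_1-h^\gamma\varphi_2}{\varphi_1+h^\gamma\varphi_2}.$$
In what follows, $\hat g$ and $\hat b$ denote smooth functions of the listed variables on a closed box. Each derivative is bounded uniformly in the remaining parameters, and $\hat b\ge c$. If $\gamma=0$, the variables $\rho^\gamma$ and $h^\gamma$ are omitted.

*Near Zone:* Let $h=t\rho$ with $0<t<2$. By Lemma 2, $\rho^{-\alpha_j}A_j$ and $\rho^{-\alpha_j}b_j$ are regular. Moreover $b_1\ge c\rho^\alpha$, because $B(\rho,x)$ contains a ball of radius $\rho/4$ on which $d\ge\rho/4$. Hence
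$$\psi=\rho^{n+\alpha}\hat b(\rho,\rho^\gamma),\qquad\chi\rho^{n-1}G\,d\rho\,dx=\rho^{n+\alpha+\beta}\hat g(\rho,\rho^\gamma)\,d\rho\,dt\,dz .$$
The transform in Lemma 3 is
$$Z_1(\zeta)=\iiint\rho^{\beta-(n+\alpha)\zeta}\,\hat g\,\hat b^{-\zeta-1}\,d\rho\,dt\,dz .$$

*Far Zone:* Let $\rho=vh$ with $0<v<1/2$ and $0<h<\delta$. The quotient $d(z+he+vhw)/h$, $|w|\le1$, is smooth in $(v,h)$, since its numerator vanishes at $h=0$. It is at least $1/2$, since $d$ is 1-Lipschitz. Thus $h^{-\alpha_j}A_j$ and $h^{-\alpha_j}b_j$ are smooth in $(v,h)$ and bounded away from zero. Hence
$$\psi=v^nh^{n+\alpha}\hat b(v,h,h^\gamma),\qquad\chi\rho^{n-1}G\,d\rho\,dx=v^{n-1}h^{n+\alpha+\beta}\hat g(v,h,h^\gamma)\,dv\,dh\,dz,$$
and the transform is
$$Z_2(\zeta)=\iiint v^{-n\zeta-1}h^{\beta-(n+\alpha)\zeta}\,\hat g\,\hat b^{-\zeta-1}\,dv\,dh\,dz .\tag{11}$$

Both transforms converge absolutely for $\operatorname{Re}\zeta<0$. To continue $Z_2$, fix an integer $M$ and apply Taylor's formula in $v$:
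$$\hat g\,\hat b^{-\zeta-1}=\sum_{k<M}v^kF_k(h,h^\gamma)+v^MF_M(v,h,h^\gamma).$$
Here $F_0=0$ by (9). Next expand each $F_k$, $k\le M$, in the powers $h^{i+j\gamma}$, with remainder $O(h^M)$. All coefficients and remainders are entire in $\zeta$, with polynomial bounds in vertical strips.

For fixed $z$, each resulting term is either $O(v^Mh^M)$ or a function of $v$ times a function of $h$. On integration, a factor $v^k$ gives a simple pole at $k/n$, and a factor $h^{i+j\gamma}$ gives a simple pole at $(1+\beta+i+j\gamma)/(n+\alpha)$. The remainders give functions holomorphic for $\operatorname{Re}\zeta<M/(n+\alpha)$.

Since $M$ is arbitrary, $Z_2$ satisfies the hypotheses of Lemma 3. Its poles lie in $\mathcal L\cup\mathcal E$. They are at most double, and they are simple outside $\mathcal L\cap\mathcal E$. The same argument without the variable $v$ applies to $Z_1$, whose poles are simple and lie in $\mathcal E$. Both $\mathcal L$ and $\mathcal E$ are closed under adding positive integers, so Lemma 3 proves Theorem 2. ■

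### E. Normal Densities

Following the approach of [11], we expand in the mass of the ball. The additional work is to find the exact asymptotics of the remainder.

Given $X=x$, the masses of the balls at $x$ that reach the reference points are independent and uniform on $(0,1)$. Given that the second smallest mass is $s$, the point $X'$ has density $f/s$ on the ball of mass $s$. Thus (2) gives
$$R_m-R_\infty=m(m-1)\int_0^1Q(s)\,s(1-s)^{m-2}\,ds,\qquad Q(s)=\int fu\left(\frac{\psi_2}{\psi}-\eta_2\right)dx,\tag{12}$$
where $\rho$ is determined by $\psi(\rho,x)=s$.

*Scaling:* Denote the two means by $\mu_1,\mu_2$, and define the entire function
$$\Phi(\kappa,\tau)=\frac1{V_n}\int_{|y|\le1}e^{-\kappa|y|^2/2}\cosh(\sqrt\tau\,y_1)\,dy .$$
Put $\langle x\rangle=(1+|x|^2)^{1/2}$, $\tau=\langle x\rangle^2\rho^2$, and
$$\lambda_0=\langle x\rangle^{-2},\qquad\lambda_j=\frac{|x-\mu_j|^2}{\langle x\rangle^2},\qquad\Phi_j=\Phi(\lambda_0\tau,\lambda_j\tau),\qquad\bar\Phi=\eta_1\Phi_1+\eta_2\Phi_2 .$$
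Then $\psi_j=V_n\rho^np_j(x)\Phi_j$. The parameter $\lambda=(\lambda_0,\lambda_1,\lambda_2,\eta_1)$ stays in the compact box $[0,1]\times[0,1+\mu^2]^2\times[0,1]$. Define
$$W=\tau^{n/2}\bar\Phi,\qquad T=\frac{\Phi_2-\Phi_1}{(\lambda_2-\lambda_1)\bar\Phi},$$
with $T$ extended by continuity to $\lambda_1=\lambda_2$. The equation $\psi=s$ reads $W=s\langle x\rangle^n/(V_nf(x))$. Since $\lambda_2-\lambda_1=4\mu x_1\langle x\rangle^{-2}$,
$$Q(s)=\int f\,\omega(x_1)\,\langle x\rangle^{-2}\,T\,dx,\qquad\omega(x_1)=4\mu x_1u\eta_1\eta_2 .$$
Here $u=\tanh(\mu x_1+\frac12\log(P_1/P_2))$. Thus $\omega=x_1uu'$ decays exponentially, and $\int\omega\,dx_1=\frac12\int(1-u^2)\,dx_1=1/\mu$.

For each $\lambda$, $W$ is the integral of a positive function over a ball of radius $\sqrt\tau$, so it increases strictly with $\tau$. We may therefore write $T=T_\lambda(W)$, a jointly continuous function on its domain. The function $W^{2/n}=\tau\bar\Phi^{2/n}$ is analytic at $\tau=0$ with derivative one. By inversion and compactness, there is $W_0>0$ such that
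$$T_\lambda(W)=\sum_{k\ge1}t_k(\lambda)W^{2k/n}\qquad(W\le W_0),\tag{13}$$
uniformly in $\lambda$, with continuous coefficients.

*Large Balls:* Let $s\le\psi(1,0)$, so that $\rho\le|x|+1$. Restricting the integral for $\Phi$ to the ball of radius $1/8$ at $(1/4,0,\dots,0)$ gives
$$\Phi_j\ge c\exp\{\rho(7|x|-16\mu-9)/128\}\ge c\,e^{\sqrt\tau/128}.$$
For the second inequality, note that $7|x|-16\mu-9\ge\langle x\rangle$ for large $|x|$, while $\rho$ and $\tau$ are bounded otherwise.

We also have $0\le\partial_\tau\Phi\le\Phi/2$, $\max\Phi_j\le e^{2\mu\rho}\min\Phi_j$, and $\rho^2\le\sqrt{2\tau}$. Together these give $0\le T\le\tau\exp\{2\mu(2\tau)^{1/4}\}$. Since $W\ge c\tau^{n/2}e^{\sqrt\tau/128}$, it follows that
$$0\le T\le CW^{1/4}\qquad(W\ge W_0).\tag{14}$$

*The Remainder:* Put $w=\log W$ and
$$Y_\lambda(w)=e^{-w}\Big[T_\lambda(e^w)-\sum_{1\le k<n/2}t_k(\lambda)e^{2kw/n}\Big].$$
For $s\le\psi(1,0)$, (13) and (14) give
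$$|Y_\lambda(w)|\le Ce^{-|w|/(2n)}\quad(n\text{ odd}),\qquad|Y_\lambda(w)|\le Ce^{-w_+/(2n)}\quad(n\text{ even}).\tag{15}$$
Furthermore,
$$Q(s)=\sum_{1\le k<n/2}q_ks^{2k/n}+\frac{s}{V_n}J(s),\qquad J(s)=\int\omega(x_1)\langle x\rangle^{n-2}Y_\lambda(w)\,dx,\tag{16}$$
where $q_k=V_n^{-2k/n}\int\omega\,t_k(\lambda)\langle x\rangle^{2k-2}f^{1-2k/n}dx$ converges because $2k<n$.

At $\lambda=(0,1,1,\eta_1)$, neither $Y_\lambda$ nor $t_k$ depends on $\eta_1$. Denote them there by $Y_*$ and $t_k^*$, and set
$$D_n=\int_{-\infty}^\infty Y_*(w)\,dw\quad(n\text{ odd}),\qquad D_n=\frac{t^*_{n/2}}{2n-3}\quad(n\text{ even}).$$

Let $L=\log(1/s)\to\infty$. For $n\ge2$, put $r=|(x_2,\dots,x_n)|$. The volume element becomes $(n-1)V_{n-1}r^{n-2}\,dr\,dx_1$, and
$$w=-L+r^2/2+n\log\langle x\rangle+h(x_1),\tag{17}$$
where the function $h$ is bounded below.

*Odd $n\ge3$:* Replace $r$ by $w$, using $\partial w/\partial r=r(1+n\langle x\rangle^{-2})$. For fixed $(x_1,w)$ we have $r\sim\sqrt{2L}$ and $\lambda\to(0,1,1,\eta_1)$. By (17), $\langle x\rangle^2\le CL(1+|w|+x_1^2)$. Thus (15) and dominated convergence give
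$$\frac{J(s)}{(2L)^{n-5/2}}\to\frac{(n-1)V_{n-1}D_n}{\mu}.\tag{18}$$

*Even $n$:* Put $r=\sqrt{2L}\,\varrho$. For fixed $(x_1,\varrho)$, (17) shows that $Y_\lambda(w)$ tends to $t^*_{n/2}$ if $0<\varrho<1$, and to zero if $\varrho>1$. For large $L$, (15) gives $|Y_\lambda(w)|\le Ce^{-(\varrho^2-1)_+/(2n)}$. Dominated convergence and $\int_0^1\varrho^{2n-4}d\varrho=1/(2n-3)$ yield
$$\frac{J(s)}{(2L)^{n-3/2}}\to\frac{(n-1)V_{n-1}D_n}{\mu}.\tag{19}$$

*The Case $n=1$:* By (15), a fixed bounded interval contributes $O(e^{-L/2})$ to $J$. As $x\to+\infty$,
$$w'(x)\sim x,\qquad\frac{\omega(x)}{\langle x\rangle w'(x)}\sim4\mu\frac{P_2}{P_1}\frac{e^{-2\mu x}}x .$$
The large positive root of $w=0$ is $x_L=\mu+\sqrt{2L}+o(1)$. Use $w$ as the variable on a fixed half-line where $x\ge1$ and $w'\ge4(2\mu+1)$. There the ratio of $e^{-2\mu x}/x$ to its value at $x_L$ is at most $e^{|w|/4}$, and it tends to one for fixed $w$. The left tail is the same with the priors exchanged. Dominated convergence gives
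$$J(s)\,\sqrt{2L}\,e^{2\mu^2+2\mu\sqrt{2L}}\to4\mu\left(\frac{P_1}{P_2}+\frac{P_2}{P_1}\right)D_1 .\tag{20}$$

*Averaging:* The Appendix shows that $D_n$ is nonzero with sign $(-1)^{\lfloor(n-1)/2\rfloor}$, that $D_1=\pi^2/16$, and that $D_2=1/8$. Insert (16) into (12). A power $s^a$ contributes $\Gamma(2+a)m^{-a}+O(m^{-1-a})$.

In the remaining term put $s=y/m$. By (18)–(20), $J(y/m)/J(1/m)\to1$. This ratio is bounded by $C(y^{1/2}+y^{-1/2})$ while $y/m$ is below a small constant. Larger values of $s$ contribute $O(e^{-cm})$, because $sJ(s)$ is bounded. The remaining term is therefore asymptotic to
$$\frac{J(1/m)}{V_nm}\int_0^\infty y^2e^{-y}\,dy=\frac{2J(1/m)}{V_nm}.$$
This proves Theorem 3, with $C_n=2(n-1)V_{n-1}D_n/V_n$. ■

## V. Discussion

We first return to the four examples of [4, Sec. V].

*Example (Triangular distributions):* Let $f_1=2(1-x)$ and $f_2=2x$ on $[0,1]$. The problem is seamless, and the volume term in (5) vanishes. The two endpoints give
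$$c_2=\frac38\left(\frac{P_2}{P_1^2}+\frac{P_1}{P_2^2}\right)=\frac{3(1-3P_1P_2)}{8(P_1P_2)^2},$$
which agrees with the direct calculation in [4]. ■

*Example (Trigonometric distributions):* Let $f_1\propto\sin^2x_1$ and $f_2\propto\cos^2x_1$ on $[-\pi,\pi]^n$, with equal priors. Theorem 1 and Corollary 1 give the complete expansion (1). Since $u=-\cos2x_1$ has zero normal derivative on every face, the surface term in (5) vanishes. This explains why the interior coefficient alone fitted the simulations in [4]. ■

*Example (Nonoverlapping uniform distributions):* Let the classes be uniform on the halves $x_1<1/2$ and $x_1>1/2$ of the unit cube, with equal priors. Every point is of type F, so there is a complete expansion. Since $\int_0^1\sigma(t)\,dt=V_{n-1}$, formula (4) gives
$$c_1=\frac{2\,\Gamma(1+1/n)\,V_{n-1}}{n\,V_n^{1+1/n}}.$$
This proves the rate $m^{-1/n}$ observed in [4], and reduces to the known value $1/2$ when $n=1$. ■

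*Example (Normal distributions):* Simulations in [4], with equal priors, suggested the rate $m^{-2/n}$ for $n=1,\dots,5$. For $n\ge3$ this is correct: $t_1=1/(2n+4)$ and $\omega>0$ almost everywhere, so $c_2=\Gamma(2+2/n)q_1>0$. It is incorrect in lower dimensions. By Theorem 3 the rate is $\sqrt{\log m}/m$ in the plane and $m^{-1-o(1)}$ on the line. ■

The next example shows that both new features of Theorem 2 occur.

*Example (Equal orders of vanishing):* Let $\mathscr S$ be a compact smooth domain, with densities that are smooth and positive inside. Let every boundary point be of type V with $\alpha_1=\alpha_2=\alpha>0$. Then $u$ is smooth up to the boundary. Put $\varphi=\varphi_1+\varphi_2$ and $\kappa(z)=\frac12\chi\varphi^2u\,\partial_\nu u$. By (9), the amplitudes in the near and far zones are, respectively,
$$\hat g=\rho\left[\kappa t^\alpha\!\int(t+\Omega_n)_+^\alpha\Omega_n\,d\Omega+O(\rho)\right],\qquad\hat g=hv\left[\kappa\!\int(1+v\Omega_n)^\alpha\Omega_n\,d\Omega+O(h)\right].$$
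Both spherical integrals are positive. The second amplitude extends evenly in $v$, so it is $hv^2$ times a smooth function, whose value at $(0,0)$ is $\alpha V_n\kappa$. The first possible poles in the two families are therefore $2/n$ and $(2+\alpha)/(n+\alpha)$. Interior neighborhoods contribute $O(m^{-2/n})$ by the Appendix.

For $n=1$ the second pole comes first. If $u\,\partial_\nu u>0$ at both endpoints, all contributions to its residue have the same sign, and
$$R_m-R_\infty\sim c\,m^{-(2+\alpha)/(1+\alpha)},\qquad c>0.$$
For $n=2$ the two poles meet at $\zeta=1$. Since $\hat b(0,0)=\pi\varphi$, the leading singularity of (11) is
$$\frac{1}{2(2+\alpha)(1-\zeta)^2}\int\alpha\pi\kappa\,(\pi\varphi)^{-2}dz .$$
Lemma 3 then gives
$$R_m-R_\infty=\frac{\alpha}{4\pi(2+\alpha)}\left(\int_{\partial\mathscr S}u\,\partial_\nu u\,dz\right)\frac{\log m}m+O(m^{-1}).\quad■$$

The existence of the expansion (3) extends to a vote among a fixed number $k$ of neighbors and to any finite number of classes. A pure point is then one near which only one class occurs. Conditioning on the distance to the $k$th neighbor expresses the risk as
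$$\frac{m!}{(m-k)!}\iint\rho^{nk-1}\,\Pi\,(1-\psi)^{m-k}\,d\rho\,dx,$$
where $\Pi$ is a polynomial in the $p_j(x)$, $A_j$, and $b_j$ that vanishes when $f(x)=0$. Section IV-C makes $\Pi$ regular. The prefactor is $m^k\prod_{i<k}(1-i\epsilon^n)$, so the proof of Lemma 1 applies with $r^{nk-1}$ in place of $r^{n-1}$.

If there are no curved walls, any norm may be used as well. One normalizes the $\ell_i$ in the dual norm and uses polar coordinates for the chosen norm. The expansion of [5] therefore also holds when the classes overlap at a polyhedral boundary.

## VI. Conclusion

For smooth and for polyhedral supports, the boundary hypothesis of [4] is unnecessary. The boundary changes the coefficients of (1) but not its form, and jumps add a term of order $m^{-1/n}$. The lower bound on the mixture density cannot be dropped in the same way: vanishing at the boundary produces new exponents and logarithms, and normal tails end the power series at order $m^{-1}$. We have not treated curved walls that meet other walls, or normal classes with general covariance matrices.

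## Appendix: Evaluation of the Coefficients

*Coefficients $c_0,c_1,c_2$:* Consider (10) at a point of type F or C, where $b\ge b_0>0$. Suppose that $g$ is bounded and that $g$ and $b$ have limits as $\rho\downarrow0$. The substitution $\rho=m^{-1/n}r$ gives
$$m^{1+k/n}\int_0^\delta\rho^{n+k-1}g\,(1-\rho^nb)^{m-1}d\rho\to\frac{\Gamma(1+k/n)}n\,g(0^+)\,b(0^+)^{-1-k/n}.\tag{21}$$
The left side is bounded by $C\sup|g|$, so (21) may be integrated over parameters. We split (10) according to the number of walls that $B(\rho,x)$ meets.

Suppose first that it meets no wall. Then $b\to V_nf$. The linear term in (9) integrates to zero, so $G/\rho\to0$ boundedly and the contribution is $o(m^{-1/n})$. If $N\ge2$, Taylor's formula and $\int\Omega_i\Omega_j\,d\Omega=V_n\delta_{ij}$ give, boundedly,
$$G/\rho^2\to-\tfrac14V_n\,fu\,(f\nabla^2u+2\nabla f\cdot\nabla u).$$
By (21), this produces the volume term in (5).

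The set of $x$ for which the ball meets two or more walls has volume $O(\rho^2)$. It contributes $O(m^{-2/n})$ in general. In the seamless case $|G|\le C\rho$ everywhere, and it contributes $O(m^{-3/n})$.

If the ball meets exactly one wall, write $x=z+t\rho e$, $0<t<1$, where $e$ is the unit normal pointing toward $x$. Then $dx=\rho(1+O(\rho))\,dt\,dz$. Mark the side containing $x$ by $+$. For almost every $(z,t)$,
$$b\to f_+V(t)+f_-V(-t),\qquad G\to\tfrac12f_+f_-u_+(u_+-u_-)\,\sigma(t).$$
Apply (21) with $k=1$, and sum over both sides and over the partition of unity. This proves $c_0=0$ and (4).

In the seamless case the last limit is zero. If both adjacent cells are occupied, then $G/\rho\to0$ as well. If only one is occupied, then $e=-\nu$ and $b\to fV(t)$. The divergence theorem gives $\int_{\Omega\cdot e>-t}\Omega\,d\Omega=V'(t)e$, so
$$G/\rho\to\tfrac12f^2u\,\partial_\nu u\;V'(t).$$
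The surface term in (5) now follows from (21) with $k=2$ and
$$\int_0^1V'(t)V(t)^{-1-2/n}dt=\frac n2(4^{1/n}-1)V_n^{-2/n}.$$

*Coefficients $D_n$:* Let $j_1,j_2,\dots$ be the positive zeros of the Bessel function of the first kind of order $n/2$. Poisson's integral and the product formula [15, Secs. 3.71 and 15.41] state that
$$\Phi_0(\tau):=\Phi(0,\tau)=\Gamma(1+n/2)\,(2/\sqrt\tau)^{n/2}I_{n/2}(\sqrt\tau)=\prod_i(1+\tau/j_i^2).$$
At $\lambda=(0,1,1,\eta_1)$ we have $W=\tau^{n/2}\Phi_0$ and $T=\tau\Phi_0'/\Phi_0=\sum_i\tau/(\tau+j_i^2)$. Define
$$H(\tau)=\frac1{\Phi_0}\frac{dT}{d\tau}=\sum_i\frac{j_i^2}{(\tau+j_i^2)^2}\prod_l\frac1{1+\tau/j_l^2}.$$
The sum and product converge locally uniformly on $\operatorname{Re}\tau>-j_1^2$, and the derivatives of every factor alternate in sign. Leibniz's rule therefore gives
$$(-1)^kH^{(k)}(\tau)>0\qquad(\tau\ge0,\ k\ge0).\tag{22}$$
In particular, each derivative of $H$ is bounded on $[0,\infty)$.

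If $n=2q$, Lagrange inversion applied to $W^{1/q}=\tau\Phi_0^{1/q}$ shows that $q\,t_q^*$ is the coefficient of $\tau^{q-1}$ in $H$. Hence
$$D_n=\frac{H^{(q-1)}(0)}{(2n-3)\,q!}.\tag{23}$$
Since $H(0)=1/(2n+4)$, we obtain $D_2=1/8$.

If $n=2q+1$, regard $W$ and $T$ as functions of $\tau$. Integration by parts gives
$$\int_{\log W(\epsilon)}^\infty Y_*\,dw=\int_\epsilon^\infty H(\tau)\tau^{-n/2}d\tau+\frac{T(\epsilon)}{W(\epsilon)}-\sum_{k=1}^q\frac{t_k^*\,W(\epsilon)^{2k/n-1}}{1-2k/n}.$$
Integrate the first term by parts $q$ more times. The right side becomes
$$\frac{\sqrt\pi}{\Gamma(n/2)}\int_\epsilon^\infty H^{(q)}(\tau)\tau^{-1/2}d\tau+\sqrt\epsilon\,E(\epsilon),$$
where $E$ is meromorphic at zero. The left side and this integral have finite limits as $\epsilon\downarrow0$, so $\sqrt\epsilon\,E(\epsilon)$ does too. Its expansion contains only half-odd-integer powers, so that limit is zero. Therefore
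$$D_n=\frac{\sqrt\pi}{\Gamma(n/2)}\int_0^\infty H^{(q)}(\tau)\,\tau^{-1/2}\,d\tau .\tag{24}$$
By (22)–(24), $D_n$ is nonzero and has sign $(-1)^{\lfloor(n-1)/2\rfloor}$.

Finally, for $n=1$ and $t=\sqrt\tau$, we have $W=\sinh t$ and $T=(t\coth t-1)/2$. Thus
$$D_1=\int\frac{dT}W=\frac14\int_0^\infty\left[\frac t{\sinh t}-\Big(\frac t{\sinh t}\Big)''\right]dt=\frac{\pi^2}{16}.$$
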